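# Optimal certificates of global sensitivity for log-concave posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Fisher-divergence sensitivity analysis compares the scores of candidate posteriors with the score of a reference posterior at $m$ reference draws. We determine how much robustness such evaluations can certify when the candidates are log-concave and the reference is strongly log-concave with condition number $\kappa$. For independent draws and a fixed confidence level, the total variation sensitivity is at most a constant times the square root of the curvature-scaled empirical Fisher sensitivity, plus a remainder of order
$$\frac1m\left(1+\sqrt{\frac{\kappa}{\log(e+m/\sqrt\kappa)}}\right).$$
The bound needs no moment condition on the scores, and depends on neither the dimension nor the size of the neighbourhood. We construct examples showing that, in sufficiently high dimension, no procedure using $m$ evaluations has a remainder of smaller order, even if it knows the reference and chooses its points adaptively. We also find the optimal rate for the posterior mean, and show that Kullback–Leibler sensitivity has no dimension-free certificate. Finally, agreement of all scores at $m$ independent draws certifies a total variation bound uniformly below one, with confidence $1-\beta$, exactly when $m>\log(1/\beta)/\log(1+\kappa^{-1/2})$.

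## 1 INTRODUCTION

A global sensitivity analysis is usually run in the hope of finding that no plausible change of prior or likelihood moves the posterior very far. This is the hardest conclusion to justify by simulation. A candidate posterior may agree with the reference at every point inspected and still place much of its mass elsewhere.

The issue matters particularly for the method of Odnoblyudova, Dellaporta and Briol (2026a), whose attraction is that candidates are never sampled. They average squared score differences over one set of reference draws, and so estimate a Fisher divergence (FD). They prove that the estimate converges and that, under curvature conditions, the population FD controls total variation and moments. Together these results bound the total variation sensitivity with a remainder of order $m^{-1/4}$. However, the constant in that remainder depends on how the scores grow in regions the sampler has not visited.

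We ask how far this guarantee can be improved, by a better analysis or by a different algorithm. We answer the question for log-concave candidates and a strongly log-concave reference with condition number $\kappa$.

The same statistic turns out to support a much stronger guarantee (Theorem 1). At a fixed confidence level the remainder is $O(\sqrt\kappa/m)$, with a logarithmic refinement and universal constants. The population FD may even be infinite.

Our lower bound shows that this remainder is optimal in high dimension, including its logarithm (Theorem 2). It covers every procedure that evaluates the candidates at $m$ adaptively chosen points. In this worst-case sense, neither tempering the reference nor running new chains on the candidates improves on independent reference draws. The same construction rules out a dimension-free certificate for the Kullback–Leibler divergence.

Lastly, we find the exact fraction of reference mass on which the scores must disagree before a candidate can escape altogether (Theorem 3). It is $1/(1+\sqrt\kappa)$, and higher dimensions do not lower it. This gives an exact sample size.

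## 2 BACKGROUND

**Notation.** The parameter space $\Theta\subseteq\mathbb R^d$ is open and convex, and $\|\cdot\|$ is the Euclidean or operator norm. We write $\mu_P$ and $\Sigma_P$ for the mean and covariance of $P$, $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$, and $W_1$ for the 1-Wasserstein distance. The letters $c$ and $C$ denote positive universal constants that may change from line to line. We set $\ell(t):=\log(e+1/t)$.

### 2.1 Global Sensitivity with the Fisher Divergence

Let $P$ be the reference posterior, with density $p=e^{-U}$. Let $\{Q_\lambda:\lambda\in\Gamma\}$ be a neighbourhood of candidates containing $P$, with densities $q_\lambda=e^{-V_\lambda}$. The index set $\Gamma$ is arbitrary, and suprema over it are assumed measurable. Put $h_\lambda:=\log(q_\lambda/p)$. Then $\nabla h_\lambda$ is the score difference, which involves no normalising constants. The empirical FD sensitivity is
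$$\widehat S_m:=\sup_{\lambda\in\Gamma}\frac1m\sum_{i=1}^m\|\nabla h_\lambda(\theta_i)\|^2 .$$
We write $S^{\rm TV}$, $S^{W_1}$, $S^{\rm KL}$ and $S^{\rm mean}$ for the suprema over $\Gamma$ of $\mathrm{TV}(P,Q_\lambda)$, $W_1(P,Q_\lambda)$, $\mathrm{KL}(P\|Q_\lambda)$ and $\|\mu_P-\mu_{Q_\lambda}\|$.

Theorem 2 and Proposition 3 of Odnoblyudova et al. (2026a) give, with probability $1-\beta$,
$$S^{\rm TV}\le(2\alpha_\Gamma)^{-1/2}\Big(\widehat S_m+C_{\Gamma,\xi}\,(m\beta)^{-1/2}\Big)^{1/2}.\tag{1}$$
They assume a compact exponential-family neighbourhood, a growth condition on the scores, and candidates with strongly log-concave tails and controlled central densities. The population inequality behind (1) comes from Huggins et al. (2018); see also Guillin et al. (2009). Odnoblyudova et al. (2026b) extend the method to nonparametric neighbourhoods. They again estimate the FD at the Monte Carlo rate, with a constant depending on the basis expansion used.

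### 2.2 Certificates

An *$m$-point certificate of level $\beta$* for a sensitivity $S$ is a possibly randomised procedure of the following kind.

- It knows $P$, the index set $\Gamma$, and the constants in Assumption 1 below.
- It selects $m$ points sequentially. At each, it learns the unnormalised log-density of every candidate, with all existing derivatives.
- It returns $\widehat C\in[0,\infty]$ such that $\Pr(S\le\widehat C)\ge1-\beta$ for every problem satisfying Assumption 1.

A problem is *trivial* if every candidate has the same unnormalised log-density as the reference. Then $S=0$, so the output shows what the certificate cannot rule out.

Three lines of earlier work are closest to this question. First, some structural assumption is unavoidable. Means cannot be bounded from samples without tail information (Bahadur and Savage, 1956), importance sampling diagnostics can miss unvisited mass (Chatterjee and Diaconis, 2018), and scores miss separated modes (Wenliang and Kanagawa, 2020).

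Second, closeness can be assessed using samples from both distributions. Shi et al. (2026) treat univariate log-concave laws, and Hore and Barber (2026) treat a blurred total variation distance. We have no candidate samples.

Third, there are query lower bounds for normalising constants (Ge et al., 2020) and for log-concave sampling (Chewi et al., 2023). Those tasks become harder with the dimension, whereas certification will have a dimension-free cost.

## 3 METHODOLOGY

### 3.1 Control by a Trimmed Fisher Divergence

**Assumption 1.** The functions $U$ and $V_\lambda$ are in $C^1(\Theta)$. There are $K>0$ and $\kappa\ge1$ such that, for all $\lambda\in\Gamma$:

- (A1.1) $U-\frac K2\|\theta\|^2$ is convex;
- (A1.2) $V_\lambda$ is convex;
- (A1.3) $h_\lambda-\frac{\kappa K}2\|\theta\|^2$ is concave.

If $KI\preceq\nabla^2U\preceq\kappa KI$, then (A1.3) follows from (A1.2), so log-concavity is all we ask of the candidates. An example is logistic regression with a Gaussian reference prior, arbitrary smooth positive log-concave candidate priors, and arbitrary learning rates. Assumption 1 is not nested with the assumptions behind (1). It permits exponential tails for the candidates, but excludes a non-log-concave centre.

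Write $Z_\lambda:=\|\nabla h_\lambda\|/\sqrt K$, and define
$$\psi^{\rm TV}_\kappa(\delta):=\delta+\frac{\sqrt\kappa\,\delta}{\sqrt{\ell(\sqrt\kappa\,\delta)}},\qquad \psi^{\rm mean}_\kappa(\delta):=\delta\sqrt{\kappa+\ell(\delta)} .$$
These functions give the cost of knowing nothing about the score difference on a set of reference probability $\delta$.

**Proposition 1 (A trimmed FD suffices).** *Let $P$ and one candidate $Q$ satisfy Assumption 1. Suppose that, for some finite $\tau\ge0$,*
$$P(Z>\tau)\le\delta\qquad\text{and}\qquad\mathbb E_P\big[\min(Z,\tau)^2\big]\le\varepsilon^2.\tag{2}$$
*Then $\mathrm{TV}(P,Q)\le C\big(\varepsilon+\psi_\kappa^{\rm TV}(\delta)\big)$. If also $\varepsilon+\sqrt\kappa\,\delta\le c$, then $\sqrt K\,W_1(P,Q)\le C\big(\varepsilon+\psi_\kappa^{\rm mean}(\delta)\big)$.*

Appendix A.2 contains the proof. Inequalities involving the full FD cannot be applied, since (2) allows it to be infinite. We instead use the localisation method of Lovász and Simonovits (1993), in the form given by Klartag (2017). One application bounds the candidate mass where $q/p$ is large, and a second shows that $q/p$ is nearly constant elsewhere.

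### 3.2 A Certificate from Reference Draws

**Assumption 2.** The draws $\theta_1,\dots,\theta_m$ form a stationary Markov chain with invariant law $P$. Its transition operator has norm at most $1-\gamma$ on mean-zero functions in $L^2(P)$, where $\gamma\in(0,1]$.

Independent sampling corresponds to $\gamma=1$. Reversibility is not required.

**Theorem 1 (Dimension-free certificates).** *Suppose Assumptions 1 and 2 hold. Let $\beta\in(0,1)$, $\delta:=\log(1/\beta)/(\gamma m)$ and $\hat\varepsilon:=(\widehat S_m/K)^{1/2}$. Each of the following statements holds with probability at least $1-\beta$.*

1. *$S^{\rm TV}\le C\big(\hat\varepsilon+\psi^{\rm TV}_\kappa(\delta)\big)$.*
2. *If $\hat\varepsilon+\sqrt\kappa\,\delta\le c$, then $S^{\rm mean}\le S^{W_1}\le CK^{-1/2}\big(\hat\varepsilon+\psi^{\rm mean}_\kappa(\delta)\big)$.*

We prove this in Appendix A.3. The condition in part 2 is observable, and the certificate returns $+\infty$ when it fails.

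The proof avoids estimating the FD. It uses only that an average of non-negative terms rarely falls far below a truncated mean, a principle familiar from the small-ball method (Koltchinskii and Mendelson, 2015). The term $\hat\varepsilon$ has the right order: for $P=\mathcal N(0,I/K)$ and $Q=\mathcal N(v,I/K)$, we have $\hat\varepsilon=\sqrt K\|v\|$ and $\mathrm{TV}(P,Q)\asymp\min(1,\hat\varepsilon)$.

## 4 LIMITS OF CERTIFICATION

### 4.1 Optimality of the Remainder

One might hope to reduce the remainder by evaluating candidates in the tails, where reference draws are rare. In high dimension this does not help.

**Theorem 2 (Lower bounds).** *Let $K>0$, $\kappa\ge1$, $m\ge1$ and $0<\beta\le1/4$.*

1. *For all sufficiently large $d$, there is a trivial problem on $\mathbb R^d$ with $KI\preceq\nabla^2U\preceq\kappa KI$ on which the following holds. Every $m$-point certificate of level $\beta$ returns, with probability at least $1/2$,*
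$$\widehat C\ge c\min\{1,\psi_\kappa^{\rm TV}(1/m)\}\ \text{ for }S^{\rm TV},\qquad \widehat C\ge \frac{c}{\sqrt K}\min\{1,\psi_\kappa^{\rm mean}(1/m)\}\ \text{ for }S^{\rm mean}.$$
2. *For every $B<\infty$ and all sufficiently large $d$, there is a trivial problem with Gaussian reference on which every such certificate for $S^{\rm KL}$ returns at least $B$ with probability at least $1/2$.*
3. *Suppose the points must come from the stationary chain that redraws from $P$ with probability $\gamma$ and otherwise stays put. Then part 1 holds already for $d=1$, with $1/m$ replaced by $\log(1/\beta)/(\gamma m)$ and the probability $1/2$ replaced by $\beta^{1/8}/2$.*

*These statements remain true if validity is required only for neighbourhoods $q_\lambda\propto p\,e^{\lambda T}$, $\lambda\in[0,1]$, in which $T$ and $\nabla T$ are bounded and every candidate is $K/4$-strongly log-concave.*

The construction is in Appendix A.4. The reference is a product measure, and the candidate alters one tail of one unknown coordinate. The alteration is switched off wherever unusually many coordinates lie in that tail. A typical point therefore tests only a small fraction of the coordinates, and a point designed to test many of them reveals nothing.

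Theorems 1 and 2 match at any fixed level $\beta\le1/4$. For total variation they match for all $m$ and $\kappa$; for the mean and $W_1$ they match once $m$ exceeds a constant multiple of $\sqrt\kappa$. Part 3 shows that the dependence on $\gamma$ and $\beta$ is also right for procedures confined to the chain. Part 2 applies to globally strongly log-concave candidates, for which the population FD does control the Kullback–Leibler divergence.

### 4.2 The Exact Breakdown Fraction

The point at which certification first becomes possible can be located exactly. For $\tau\ge0$, let
$$G_\kappa(\tau):=\frac{\int_0^\infty e^{-\tau y-\kappa y^2/2}\,dy}{\int_0^\infty e^{-\tau y-\kappa y^2/2}\,dy+\int_0^\infty e^{\tau y-y^2/2}\,dy}.$$
This function is continuous and strictly decreasing. We have $G_\kappa(0)=1/(1+\sqrt\kappa)$, and $G_1$ is the standard Gaussian tail function.

**Theorem 3 (Breakdown fraction).** *Fix $\kappa\ge1$, $\tau\ge0$ and $\delta\in[0,1)$. Consider all pairs $(P,Q)$, in all dimensions, that satisfy Assumption 1 and $P(Z>\tau)\le\delta$.*

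1. *If $\delta<G_\kappa(\tau)$, there is $\eta=\eta(\kappa,\tau,\delta)>0$ such that every such pair satisfies*
$$\mathrm{TV}(P,Q)\le1-\eta,\qquad\sqrt K\|\mu_P-\mu_Q\|\le1/\eta,\qquad K\|\Sigma_P-\Sigma_Q\|\le1/\eta.$$
2. *If $\delta\ge G_\kappa(\tau)$, none of the three bounds holds for all such pairs with any $\eta>0$, even for $d=1$.*

Say that a neighbourhood *passes* if $Z_\lambda(\theta_i)\le\tau$ for all $i$ and $\lambda$. The tolerance-limit argument of Wilks (1941) converts Theorem 3 into a sample size.

**Corollary 1 (Exact sample size).** *Let the draws be independent. The inequality $(1-G_\kappa(\tau))^m<\beta$ holds if and only if, for some $\eta>0$, every problem satisfying Assumption 1 with $S^{\rm TV}>1-\eta$ passes with probability at most $\beta$.*

*Moreover, consider level-$\beta$ certificates for $S^{\rm TV}$ that evaluate only at these draws. One of them is almost surely bounded by a single constant below one on all trivial problems if and only if*
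$$m>\frac{\log(1/\beta)}{\log(1+\kappa^{-1/2})}.$$

Both results are proved in Appendix A.5. At 95% confidence, the smallest sample size is 5 for $\kappa=1$, 32 for $\kappa=100$ and 302 for $\kappa=10^4$. These numbers mark where the bound stops being vacuous. Theorem 1 describes when it becomes small.

## 5 CONCLUSION

Under Assumption 1, the empirical FD sensitivity certifies robustness with a remainder of order at most $\sqrt\kappa/m$, whether or not the population FD is finite. At a fixed confidence level, no other placement of the evaluations improves the worst-case order in Theorem 1.

Several limitations remain. The constants in Theorem 1 have not been optimised, and bounds on $K$, $\kappa$ and $\gamma$ must be supplied. The adaptive lower bound needs a dimension that is large relative to $m$ and $\kappa$, and does not restrict arguments that use an explicit formula for the candidates. We have not determined the optimal rates for covariances or for the 2-Wasserstein distance.

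# Supplementary Materials

## A Proofs of Theoretical Results

### A.1 Preliminaries

After rescaling $\theta$, we take $K=1$ throughout, so $Z=\|\nabla h\|$. We call a pair satisfying (2) *$(\delta,\varepsilon)$-close*. Treating $\tau\le1$ and $\tau>1$ separately shows that such a pair has
$$P(Z>1)\le\delta+\varepsilon^2.\tag{3}$$

Let $\omega(t):=t/\sqrt{\ell(t)}$, so that $\psi_\kappa^{\rm TV}(\delta)=\delta+\omega(\sqrt\kappa\delta)$. The function $\omega$ is increasing and $\omega(t)\le t$. For $a\ge1$ we have $\ell(t)\le\ell(at)+\log a\le a\,\ell(at)$. Hence
$$\omega(at)\le a^{3/2}\omega(t),\qquad\omega(s+t)\le3\omega(s)+3\omega(t).\tag{4}$$

We use the following standard facts (Bakry et al., 2014; Lovász and Vempala, 2007).

- Under (A1.1), a 1-Lipschitz $f$ has $\mathrm{Var}_Pf\le1$ and $P(|f-\mathbb E_Pf|>s)\le2e^{-s^2/2}$.
- Marginals of log-concave densities are log-concave, as are their univariate distribution and survival functions.
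- A univariate log-concave density with mean $\mu$ and standard deviation $\sigma$ is at most $C/(\sigma+|x-\mu|)$ at $x$.

**Needle decomposition** (Klartag, 2017, Theorem 1.2, Euclidean case). *Let $\int_\Theta(1+\|x\|)|f|\,dx<\infty$ and $\int_\Theta f\,dx=0$. Then Lebesgue measure on $\Theta$ can be written as $\int\rho_I\,d\nu(I)$ with the following properties for $\nu$-almost every $I$. We have $\int f\,d\rho_I=0$. The measure $\rho_I$ is either carried by a point, or has a smooth positive log-concave density on an open, possibly unbounded, interval of a line.*

For $d=1$ the statement is trivial. Let $P_I\propto p\rho_I$ and $Q_I\propto q\rho_I$ be the resulting probability measures, so that $P$ is a mixture of the $P_I$ and $Q$ is a mixture of the $Q_I$.

On a point, $P_I=Q_I$, and every bound below holds trivially. On an interval, both potentials gain the same convex term, and the log-ratio is the restriction of $h$ plus a constant. Thus $(P_I,Q_I)$ satisfies Assumption 1 in one dimension with the same constants, and its score difference is at most $Z$ in absolute value.

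We make two choices of $f$.

- **(N1)** With $f=q-p$, the two mixtures have the same mixing measure, and $dQ_I/dP_I=e^h$.
- **(N2)** With $f=(\xi-\mathbb E_P\xi)p$, where $\xi$ has at most linear growth, $\mathbb E_{P_I}\xi=\mathbb E_P\xi$ for almost every $I$.

In one dimension, let $F$ be the distribution function of $P$, $\bar F:=1-F$ and $w:=F\bar F/p$. Let $X,Y$ be independent with law $P$.

**Lemma 1.** *Let $d=1$ and assume (A1.1). For every $x\in\Theta$:*

1. *$-p(x)/F(x)\le U'(x)\le p(x)/\bar F(x)$;*
2. *$p(y)\le p(x)/F(x)$ for $y\ge x$, and $p(y)\le p(x)/\bar F(x)$ for $y\le x$;*
3. *$\mathbb E[Y-X;\,X<x<Y]\le p(x)$ and $w(x)\le1$.*

*Proof.* Parts 1 and 2 hold because $p/F$ is non-increasing and $p/\bar F$ is non-decreasing.

On $\{X<Y\}$ we have $Y-X\le U'(Y)-U'(X)$. Since $U'p=-p'$, the expectation in part 3 is at most $F(x)p(x)+\bar F(x)p(x)=p(x)$.

The same expectation equals $F(x)\,\mathbb E(Y-x)_++\bar F(x)\,\mathbb E(x-X)_+$. By part 2, the mass $\bar F(x)$ to the right of $x$ has density at most $p(x)/F(x)$. So $\mathbb E(Y-x)_+\ge F\bar F^2/(2p)$, evaluated at $x$, and symmetrically on the left. Therefore $F^2\bar F^2/p\le p$, which is $w\le1$. ∎

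### A.2 Proof of Proposition 1

Put $t:=\varepsilon+\sqrt\kappa\,\delta$. We may assume $\delta,\varepsilon>0$, since the other cases follow by taking limits. The first lemma limits the mass that a candidate can hide.

**Lemma 2.** *Let $d=1$, and let the pair satisfy Assumption 1 and be $(\delta,\varepsilon)$-close with $t\le1/100$. For every Borel set $A$ and every 1-Lipschitz $f\ge0$,*
$$Q(A)\le e^3P(A)+C\omega(t),\qquad\mathbb E_Qf\le C\,\mathbb E_Pf+Ct.$$

*Proof.* The set $\{1/4\le F\le3/4\}$ has probability $1/2$. Since $\mathbb E_Pe^h=1$, we have $P(h>2)\le e^{-2}$. By (3), $P(|h'|>1)\le t$. So this set contains a point $x_0$ with $h(x_0)\le2$ and $|h'(x_0)|\le1$. Lemma 1 gives $p(x_0)\ge3/16$ and $\sup p\le4p(x_0)$.

Let $x_+$ be the first point to the right of $x_0$ at which $h=h(x_0)+1$. If there is none, let it be the right endpoint of $\Theta$. Define $x_-$ symmetrically. On $(x_-,x_+)$ we have $q\le e^3p$. We now bound the tail beyond $x_+$ when $x_+\in\Theta$. The left tail follows by reflection.

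We claim that
$$\int_{x_0}^{x_+}\min(|h'|,2\sqrt\kappa)\,dx\ge1.\tag{5}$$
If $h'\le2\sqrt\kappa$ on this interval, the integrand is at least $h'$, and (5) follows. Otherwise $h'(y)>2\sqrt\kappa$ for some $y\in(x_0,x_+]$. By (A1.3), $h'(x)\ge h'(y)-\kappa(y-x)$ for $x\le y$. Hence $h'>\sqrt\kappa\ge1$ at all points of $\Theta$ in $[y-\kappa^{-1/2},y]$. Because $h'(x_0)\le1$, this interval lies to the right of $x_0$, and it contributes at least 1 to (5).

By log-concavity, $p\ge\min\{p(x_0),p(x_+)\}$ on $[x_0,x_+]$. So (5) gives
$$\min\{p(x_0),p(x_+)\}\le\mathbb E_P\min(|h'|,2\sqrt\kappa)\le\varepsilon+2\sqrt\kappa\,\delta\le2t.$$
As $2t<3/16$, we get $p(x_+)\le2t$, and
$$a:=U(x_+)-U(x_0)\ge\log\frac3{32t}\ge\max\{2,c\,\ell(t)\}.$$

Let $\Delta:=x_+-x_0$. Strong convexity at the midpoint, together with $\sup p\le4p(x_0)$, gives $-\log4\le a/2-\Delta^2/8$. Hence $\Delta\le4\sqrt a$. Since $V(x_+)-V(x_0)=a-1\ge a/2$, convexity yields $V'(x_+)\ge\sqrt a/8$. Consequently
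$$q(x_++y)\le2e^3t\,e^{-y\sqrt a/8}\qquad(y\ge0).$$
Integration gives $Q(x>x_+)\le Ct/\sqrt a\le C\omega(t)$, which proves the first assertion. It also gives
$$\mathbb E_Q[x-x_0;\,x>x_+]\le Ct\big(\Delta/\sqrt a+1/a\big)\le Ct.$$

Chebyshev's inequality gives $|x_0-\mu_P|\le2$, so $f(x)\le\mathbb E_Pf+3+|x-x_0|$. Use this bound on the two tails, and $q\le e^3p$ between them, to obtain the second assertion. ∎

The next lemma treats the bounded part of the density ratio. Its covariance representation is the one underlying Stein-kernel bounds on the impact of a prior (Ley et al., 2017). The additional ingredient is (7), which lets us discard large score differences.

**Lemma 3.** *In any dimension, let the pair satisfy Assumption 1 and be $(\delta,\varepsilon)$-close. Let $f$ be measurable, take values in an interval of length $D$, and have Lipschitz constant $\Lambda\in[0,\infty]$. For every $M\ge1$,*
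$$|\mathbb E_Qf-\mathbb E_Pf|\le D\,\mathbb E_P(e^h-M)_++M\min(D,\Lambda)\,\varepsilon+8MD(\delta+\varepsilon^2).\tag{6}$$

*Proof.* It suffices to treat $d=1$. Indeed, apply that case on each needle of (N1), with $\delta_I=P_I(Z>\tau)$ and $\varepsilon_I^2=\mathbb E_{P_I}\min(Z,\tau)^2$. Averaging and Jensen's inequality then give (6).

Let $\eta:=P(|h'|>1)$, and let $J$ be the interval $\{F>2\eta,\ \bar F>2\eta\}$. Then $P(J^c)\le4\eta$. We first show that
$$w\,|h'|\le4\quad\text{on }J.\tag{7}$$
For $x\in J$, the set $\{y>x:\bar F(y)\ge\bar F(x)/2\}$ has probability greater than $\eta$. It therefore contains a point $y$ with $|h'(y)|\le1$. By convexity of $V$ and Lemma 1,
$$V'(x)\le V'(y)\le1+\frac{p(y)}{\bar F(y)}\le1+\frac2{w(x)}\le\frac3{w(x)}.$$
Symmetrically, $V'(x)\ge-3/w(x)$. Lemma 1 also gives $w|U'|\le1$, and (7) follows.

Put $g:=\min(e^h,M)$. We have $\mathbb E_Qf-\mathbb E_Pf=\mathrm{Cov}_P(e^h,f)$, and replacing $e^h$ by $g$ costs at most the first term of (6). Next,
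$$\mathrm{Cov}_P(g,f)=\mathbb E\big[(g(Y)-g(X))(f(Y)-f(X));\,X<Y\big].$$
The event that $X<Y$ and one of the two lies outside $J$ has probability at most $4\eta$. It contributes at most $4\eta MD$.

When both lie in $J$, we have $|g(Y)-g(X)|\le M\int_X^Y|h'|$. These pairs contribute at most $M\int_J|h'|\,k\,dx$, where by Lemma 1
$$k(x):=\mathbb E\big[|f(Y)-f(X)|;\,X<x<Y\big]\le\min\{Dw(x),\Lambda\}\,p(x).$$
The part of the integral over $\{|h'|\le\tau\}$ is at most $\min(D,\Lambda)\varepsilon$. By (7), the remaining part is at most $4D\delta$. Finally, $\eta\le\delta+\varepsilon^2$ by (3). ∎

*Proof of Proposition 1.* By (4), $\omega(t)\le3(\varepsilon+\psi^{\rm TV}_\kappa(\delta))$. The total variation bound is therefore trivial when $t>1/300$, so assume $t\le1/300$.

Let $M:=3e^3$ and $A:=\{e^h>M\}$. If $P(A)>0$, apply (N2) to
$$\xi=\frac{\mathbf 1\{Z>\tau\}}\delta+\frac{\min(Z,\tau)^2}{\varepsilon^2}+\frac{\mathbf 1_A}{P(A)}.$$
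The terms are non-negative and $\mathbb E_P\xi\le3$. So almost every needle is $(3\delta,3\varepsilon)$-close and has $P_I(A)\le3P(A)$. Lemma 2 gives $Q_I(A)\le MP(A)+C\omega(t)$. This bound does not depend on $I$, so it also holds for the mixture $Q$. Hence
$$\mathbb E_P(e^h-M)_+=Q(A)-MP(A)\le C\omega(t).\tag{8}$$
This is trivially true if $P(A)=0$. Applying (6) to indicator functions now gives $\mathrm{TV}(P,Q)\le C(\omega(t)+\varepsilon+\delta)$, which is the first claim.

For the second claim, let $f$ be 1-Lipschitz with $\mathbb E_Pf=0$. Put $R:=2\sqrt{\ell(t)}$ and $f_0:=(|f|-R)_+$. Gaussian concentration gives $\mathbb E_Pf_0\le2e^{-R^2/2}/R\le t$. Replace the last term of $\xi$ by $f_0/t$ and apply (N2) again. The second part of Lemma 2 then gives $\mathbb E_Qf_0\le Ct$.

Now apply (6) and (8) to $f$ clipped to $[-R,R]$, and add the two clipping errors:
$$|\mathbb E_Qf-\mathbb E_Pf|\le C\big(t+R\omega(t)+\varepsilon+R\delta+R\varepsilon^2\big)\le C\big(t+\delta\sqrt{\ell(\delta)}\big).$$
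Here we used $R\omega(t)=2t$, $R\varepsilon^2\le Rt^2\le Ct$ and $\ell(t)\le\ell(\delta)$. Kantorovich–Rubinstein duality completes the proof. ∎

### A.3 Proof of Theorem 1

We begin with a lower-tail bound, proved by the usual operator method (Lezaud, 1998). For $0\le f\le1$ with $\bar f:=\mathbb E_Pf$,
$$\Pr\Big(\frac1m\sum_{i=1}^mf(\theta_i)\le\frac{\bar f}8\Big)\le e^{-\gamma m\bar f/16}.\tag{9}$$

Let $\mathcal M$ be the transition operator, and let $\mathcal D$ be multiplication by $(1-\gamma f/2)^{1/2}$. Write $v\in L^2(P)$ as $a+v_0$, with $a$ constant and $v_0$ centred. Then $\mathcal Mv=a+v_1$, where $v_1$ is centred and $\|v_1\|_2\le(1-\gamma)\|v_0\|_2$. Using $(a+v_1)^2\ge a^2/2-v_1^2$, we get
$$\|\mathcal{DM}v\|_2^2\le\Big(1-\frac{\gamma\bar f}4\Big)a^2+\Big(1+\frac\gamma2\Big)\|v_1\|_2^2\le\Big(1-\frac{\gamma\bar f}4\Big)\|v\|_2^2.$$
Since $(1-\gamma f/2)^{1/2}\ge e^{-\gamma f/2}$, stationarity gives
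$$\mathbb E\exp\Big(-\frac\gamma2\sum_if(\theta_i)\Big)\le\langle1,(\mathcal{DM})^m1\rangle\le e^{-\gamma m\bar f/8}.$$
Markov's inequality yields (9).

If $16\delta\ge1$, part 1 of the theorem is trivial and part 2 is vacuous for $c<1/16$. Otherwise, fix $\lambda$ and choose $\tau\ge0$ with
$$P(Z_\lambda>\tau)\le16\delta\le P(Z_\lambda\ge\tau).$$
Let $\varepsilon^2:=\mathbb E_P\min(Z_\lambda,\tau)^2$. If $\tau>0$, apply (9) to $f=\min(Z_\lambda,\tau)^2/\tau^2$, whose mean is at least $16\delta$. We obtain $\varepsilon^2\le8\widehat S_m$ with probability at least $1-\beta$. If $\tau=0$, this inequality always holds.

The pair $(P,Q_\lambda)$ is $(16\delta,\varepsilon)$-close. Let $\widehat C$ be the bound in part 1. Proposition 1 and (4) show that $\Pr(\mathrm{TV}(P,Q_\lambda)\le\widehat C)\ge1-\beta$ for each fixed $\lambda$.

Choose a deterministic sequence $\lambda_k$ with $\mathrm{TV}(P,Q_{\lambda_k})\uparrow S^{\rm TV}$. The corresponding events decrease, so their intersection $\{S^{\rm TV}\le\widehat C\}$ has probability at least $1-\beta$.

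The same argument applies to $W_1$, with $\widehat C=\infty$ when the condition in part 2 fails. Finally, $S^{\rm mean}\le S^{W_1}$ because unit linear functionals are 1-Lipschitz. ∎

### A.4 Proof of Theorem 2

**Lemma 4.** *For $\kappa\ge1$ and $0<\delta\le1/16$, there are $r\in\mathbb R$ and smooth $u,H:\mathbb R\to\mathbb R$ with the following properties.*

- *We have $1\le u''\le\kappa$ and $H''\le u''-1/2$.*
- *The functions $H,H',H''$ are bounded, and $H=0$ on $(-\infty,r]$.*
- *The laws $P_1\propto e^{-u}$ and $Q_1\propto e^{-u+H}$ satisfy $P_1([r,\infty))\le\delta$ and*
$$\mathrm{TV}(P_1,Q_1)\ge c\min\{1,\psi_\kappa^{\rm TV}(\delta)\},\qquad|\mu_{P_1}-\mu_{Q_1}|\ge c\min\{1,\psi^{\rm mean}_\kappa(\delta)\}.$$

*In place of the last two inequalities, one can require that $P_1$ is standard Gaussian and $\mathrm{KL}(P_1\|Q_1)$ exceeds any given number.*

*Proof.* It suffices to construct piecewise quadratic $C^1$ functions. Convolving both with a narrow symmetric mollifier preserves the inequalities on second derivatives, changes the functions by uniformly small amounts, and moves $r$ slightly. Starting from $\delta/2$ absorbs this move, by (4).

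Let $t:=\sqrt\kappa\,\delta$, and let $\phi$ and $\bar\Phi$ be the standard Gaussian density and tail function.

*Case 1: $\kappa<128\,\ell(t)$. The candidate removes a tail.* Here $\psi_\kappa^{\rm TV}(\delta)\le C\delta$ and $\psi^{\rm mean}_\kappa(\delta)\le C\delta\sqrt{\ell(\delta)}$.

Take $u=x^2/2$ and $\bar\Phi(r)=\delta$. Let $-H'$ vanish up to $r$, rise linearly to $n$ on $[r,r+1]$, fall to zero with slope $-1/2$, and vanish afterwards. Then $H$ is bounded and $H''\le1/2$.

As $n\to\infty$, $H\to-\infty$ on $(r,\infty)$. So $Q_1$ converges to $P_1$ conditioned on $(-\infty,r]$, in total variation and in mean. The total variation distance tends to $\delta$. The mean shift tends to
$$\frac{\phi(r)}{1-\delta}\ge r\delta\ge c\,\delta\sqrt{\ell(\delta)}.$$
Also $\mathrm{KL}(P_1\|Q_1)=\log\mathbb E_{P_1}e^H-\mathbb E_{P_1}H\to\infty$. This pair satisfies the first two properties for every $\kappa$, so it proves the last assertion too.

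*Case 2: $\kappa\ge128\,\ell(t)$. The candidate restores a tail that the reference suppresses.* Here $\psi_\kappa^{\rm TV}(\delta)\le2\omega(t)$. Since $\ell(\delta)\le\ell(t)+\log\sqrt\kappa\le\kappa$, we also have $\psi^{\rm mean}_\kappa(\delta)\le2t$.

Take $r:=\sqrt{2\ell(t)}$, so that $\sqrt2\le r\le\sqrt\kappa/8$ and $\min(1,t)/4\le e^{-r^2/2}\le t$. With $y=x-r$, set
$$u=\frac{x^2}2+\frac{\kappa-1}2y_+^2,\qquad H=\frac{\kappa-1}2\big[y_+^2-2(y-n)_+^2+(y-2n)_+^2\big].$$
Then $H$ is bounded and $H''\le u''-1$. By dominated convergence, $Q_1\to\mathcal N(0,1)$ in total variation and in mean as $n\to\infty$.

The integral of $e^{-u}/\sqrt{2\pi}$ lies in $[1/2,1]$. Thus
$$P_1([r,\infty))\le2\phi(r)\int_0^\infty e^{-\kappa y^2/2}dy=\frac{e^{-r^2/2}}{\sqrt\kappa}\le\min\Big\{\delta,\frac{e^{-r^2/2}}{8r}\Big\}.$$
On the other hand, $\bar\Phi(r)\ge r\phi(r)/(1+r^2)\ge e^{-r^2/2}/(4r)$. The limiting total variation distance is therefore at least $e^{-r^2/2}/(8r)\ge c\min\{1,\omega(t)\}$.

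Finally, $\mathbb E_{P_1}u'=0$ gives
$$|\mu_{P_1}|=(\kappa-1)\,\mathbb E_{P_1}(x-r)_+\ge(\kappa-1)\,\phi(r)\int_0^{\kappa^{-1/2}}\frac ye\,dy\ge c\min(1,t).$$
In both cases, a sufficiently large $n$ completes the construction. ∎

*Proof of parts 1 and 2.* Apply Lemma 4 with $\delta=1/(16m)$, and let $P:=P_1^{\otimes d}$. Choose smooth $\zeta,\chi:\mathbb R\to[0,1]$ with bounded first and second derivatives such that:

- $\zeta=1$ on $[r,\infty)$ and $\mathbb E_{P_1}\zeta\le2\delta$;
- $\chi=1$ on $(-\infty,3\delta]$ and $\chi=0$ on $[4\delta,\infty)$.

Neither function depends on $d$. For $j=1,\dots,d$, define
$$N(x):=\frac1d\sum_{k=1}^d\zeta(x_k),\qquad T_j(x):=H(x_j)\,\chi(N(x)).$$
Problem $j$ has unnormalised log-densities $-U+\lambda T_j$ for $\lambda\in[0,1]$.

*The problems satisfy Assumption 1.* Uniformly in $x$, we have $\|\nabla N\|=O(d^{-1/2})$ and $\|\nabla^2N\|=O(d^{-1})$. Hence, in operator norm,
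$$\nabla^2T_j=\chi(N)H''(x_j)\,e_je_j^\top+O(d^{-1/2}).$$
Since $u''-aH''\ge1/2$ for every $a\in[0,1]$, we get $\nabla^2(U-\lambda T_j)\succeq I/4$ for large $d$. Together with $I\preceq\nabla^2U\preceq\kappa I$, this gives Assumption 1. Both $T_j$ and $\nabla T_j$ are bounded.

*The problems are sensitive.* By the law of large numbers, $P(N\le3\delta)\to1$. So $T_j-H(x_j)\to0$ in $P$-probability, and it is uniformly bounded. At $\lambda=1$, the total variation distance, the Kullback–Leibler divergence and the $j$th coordinate of the mean shift therefore converge to those of $(P_1,Q_1)$. By symmetry they do not depend on $j$. For large $d$, each problem thus satisfies the lower bounds of Lemma 4 up to a factor of two.

*Most problems go undetected.* We use the standard coupling with an unperturbed run; see, for example, Zhou and Suzuki (2026). Run the certificate on the trivial problem with reference $P$ and $\Gamma=[0,1]$. Call $j$ *exposed* if some evaluated point $x$ has both $x_j\ge r$ and $N(x)\le4\delta$.

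A point with $N(x)\le4\delta$ has at most $4\delta d$ coordinates in $[r,\infty)$. So at most $4\delta dm=d/4$ indices are exposed in any run. Hence some fixed $j$ is exposed with probability at most $1/4$.

If $j$ is not exposed, then $T_j$ vanishes on a neighbourhood of every evaluated point. With the same internal randomness, the run on problem $j$ is then identical to the trivial run. Validity on problem $j$ implies that the trivial run returns at least that problem's sensitivity with probability at least $1-\beta-1/4\ge1/2$. This proves part 1. The last assertion of Lemma 4 gives part 2.

*Proof of part 3.* Let $\delta:=\log(1/\beta)/(\gamma m)$, and apply Lemma 4 with $\delta_0:=\min(\delta,1)/16$. Use the univariate neighbourhood $q_\lambda\propto e^{-u+\lambda H}$, $\lambda\in[0,1]$. The chain stays below $r$ with probability at least
$$(1-\delta_0)(1-\gamma\delta_0)^{m-1}\ge\tfrac{15}{16}e^{-2\gamma m\delta_0}\ge\tfrac{15}{16}\beta^{1/8}.$$
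On this event the run coincides with the trivial one. Subtracting the failure probability $\beta\le1/4$ leaves at least $\beta^{1/8}/2$. By (4), replacing $\delta_0$ by $\delta$ changes the two lower bounds of Lemma 4 only by a constant factor. ∎

### A.5 Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3, part 1.* Choose $s>0$ and $\delta<\delta_1<\delta_2<G_\kappa(\tau+s)$. Then choose $R$ so large that $R^{-2}<\delta_2-\delta_1$ and
$$\int_0^Re^{-(\tau+s)y-\kappa y^2/2}\,dy>\frac{\delta_2}{1-\delta_2}\int_0^\infty e^{(\tau+s)y-y^2/2}\,dy.\tag{10}$$
These choices depend only on $\kappa$, $\tau$ and $\delta$.

First consider a univariate pair with $P(|h'|>\tau)\le\delta_1$, translated so that $\mu_P=0$. By Chebyshev's inequality, there is a compact set $A\subseteq\{|h'|\le\tau\}\cap[-R,R]$ with $P(A)\ge1-\delta_2$. Let $z:=\max A$.

We claim that $V'(2R)\ge s$ whenever $2R\in\Theta$. Otherwise $V'<s$ on $[z,z+R]$. Then (A1.3) gives $U'(z+y)\le\tau+s+\kappa y$ for $0\le y\le R$. Using this on the right of $z$ and (A1.1) on the left, we obtain
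$$p(z+y)\ge p(z)e^{-(\tau+s)y-\kappa y^2/2}\quad(0\le y\le R),\qquad p(z-y)\le p(z)e^{(\tau+s)y-y^2/2}\quad(y\ge0).$$
By (10), $\bar F(z)/F(z)>\delta_2/(1-\delta_2)$. This contradicts $F(z)\ge P(A)\ge1-\delta_2$ and proves the claim.

Extend $q$ by zero outside $\Theta$. The claim gives $q(y+1)\le e^{-s}q(y)$ for $y\ge2R$, and the reflected bound holds on the left. Let $J:=[-2R-1,2R+1]$. Summing geometric series gives $Q(J^c)\le2Q(J)/s$, so $Q(J)\ge s/(s+2)$.

For $x\in A$ and $y\in J\cap\Theta$, (A1.3) gives $h(y)\le h(x)+b$, where $b:=\tau(3R+1)+\kappa(3R+1)^2/2$. Hence $Q(J)\le e^{h(x)+b}$ for every $x\in A$. It follows that
$$1-\mathrm{TV}(P,Q)=\mathbb E_P\min(1,e^h)\ge(1-\delta_2)\,e^{-b}\frac s{s+2}=:\eta_1.$$

In general dimension, apply (N1). By Markov's inequality, the needles with $P_I(Z>\tau)\le\delta_1$ have total weight at least $1-\delta/\delta_1$. Averaging gives
$$1-\mathrm{TV}(P,Q)\ge(1-\delta/\delta_1)\,\eta_1=:\eta_2.$$

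For a unit vector $v$, put $f:=v^\top(\theta-\mu_P)$ and $R_1:=\sqrt{2/\eta_2}$. Then $P(|f|>R_1)\le\eta_2/2$, so $Q(|f|\le R_1)\ge\eta_2/2$. The log-concave density of $f$ under $Q$ is thus at least $\eta_2/(4R_1)$ somewhere in $[-R_1,R_1]$. By the density bound in Appendix A.1, its mean and standard deviation are at most $CR_1/\eta_2$ in absolute value. Since $v$ is arbitrary and $\|\Sigma_P\|\le1$, both moment bounds follow.

*Proof of part 2.* For $s>0$, put $r:=\tau+s$ and take, on $\mathbb R$,
$$U'(x)=x+(\kappa-1)(x-r)_+,\qquad V'(x)=\min(x,s).$$
Assumption 1 holds, and $h'=(U'-s)_+$. Hence $\{|h'|>\tau\}=(r,\infty)$. Substituting $x=r\pm y$ shows that this set has reference probability
$$G_\kappa(\tau+s)<G_\kappa(\tau)\le\delta.$$
As $s\downarrow0$, the first two moments of $P$ remain bounded. Under $Q$, the law of $s\theta$ converges to the standard exponential law, together with its first two moments. So $\mathrm{TV}(P,Q)\to1$, and both moment differences diverge. ∎

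*Proof of Corollary 1.* Suppose $(1-G_\kappa(\tau))^m<\beta$. Choose $\delta<G_\kappa(\tau)$ with $(1-\delta)^m\le\beta$, and take $\eta$ from Theorem 3. If $S^{\rm TV}>1-\eta$, some fixed candidate has $P(Z_\lambda>\tau)>\delta$. The neighbourhood then passes with probability at most $\beta$.

Suppose instead that $(1-G_\kappa(\tau))^m\ge\beta$. The neighbourhood $\{P,Q\}$ constructed above passes with probability $(1-G_\kappa(\tau+s))^m>\beta$ for every $s>0$, while its sensitivity tends to one. This proves the first equivalence.

For the second, take $\tau=0$ and note that $1-G_\kappa(0)=(1+\kappa^{-1/2})^{-1}$. Above the stated sample size, return $1-\eta$ if the neighbourhood passes and 1 otherwise. This certificate is valid, and trivial problems always pass.

At or below that sample size, suppose a certificate is almost surely at most $1-\eta$ on all trivial problems. Choose $s$ so small that the pair above has $\mathrm{TV}(P,Q)>1-\eta$. Choose its two unnormalised log-densities to agree on $(-\infty,s]$. With probability greater than $\beta$, every draw lies below $s$. The certificate then behaves as on a trivial problem and returns at most $1-\eta$, contradicting its validity. ∎
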